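\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\RAM}{R_{\mathrm{AM}}}
\newcommand{\RM}{\mathrm{RM}}
\allowdisplaybreaks

\begin{document}
\title{The Wyner--Ziv Strong Converse Holds under Kolmogorov Noise and Can Fail under Mixing of All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamad, Wigger, and Sarkiss proved the strong converse for memoryless Wyner--Ziv coding by a change of measure under which the Markov chains of the problem hold asymptotically. We determine what asymptotic Markov chains can prove for stationary ergodic sources with finite alphabets, at any distortion above the minimum. They give exactly the Wyner--Ziv rate of an encoder that is told the tail of the side-information, taken conditionally on the source. The strong converse therefore holds whenever this conditional tail is trivial, in particular when the side-information is formed from the source and an independent Kolmogorov noise. Mixing is not enough. For every $\epsilon\in(0,1)$ we construct an i.i.d.\ source and an independent noise, mixing of all orders, for which tolerating excess-distortion probability $\epsilon$ strictly lowers the rate.
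\end{abstract}

\section{Introduction}

A strong converse says that a coding limit stays in place when the tolerated failure probability is raised from $0$ to any $\epsilon<1$. In the basic source coding problems this has nothing to do with independence over time. Lossy compression of a single source has a strong converse for stationary ergodic sources \cite{Kieffer}. So does almost lossless compression with side-information, by \cite{Cover} and the Shannon--McMillan theorem. For lossy compression with side-information at the decoder \cite{WZ}, strong converses \cite{Oohama,TW,HWS,HWS2} and second-order results \cite{Zhou} are available for memoryless sources. General sources have an information-spectrum formula \cite{IM}, but it does not tell which of them have a strong converse.

Our starting point is the proof of Hamad, Wigger, and Sarkiss \cite{HWS}, which builds on \cite{GuEffros,TW}. It conditions the source on successful reconstruction and shows that the two Markov chains of the Wyner--Ziv problem survive asymptotically. Compactness then makes them exact. With memory, the auxiliary variables live on blocks whose length $n$ grows, and compactness no longer removes a violation of $o(n)$ bits. We ask how much rate such a violation is worth, and for which sources the strong converse remains true.

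In this paper we answer the first question for every stationary ergodic finite-alphabet source (Theorem~\ref{thm:main}). The violation is worth exactly the tail $\sigma$-field of the side-information given the source. The resulting rate is also the optimal rate, for every $\epsilon<1$, when a helper may send $o(n)$ bits to the encoder; see \cite{KK} for the general link between strong converses and links of vanishing rate. If the tail is trivial, we obtain the strong converse. This covers every independent Kolmogorov noise, including those that are not Bernoulli \cite{Kalikow} and hence lack the blowing-up property \cite{MS}.

We then show that the Kolmogorov property cannot be replaced by the next weaker one in the classical hierarchy, mixing of all orders (Theorem~\ref{thm:counter}). A mixing noise has no periodic phase for the encoder to guess. Our encoder exploits instead an algebraic pattern that no fixed number of noise samples can detect.

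The main new step in the converse is to select, among the rate-optimal auxiliary variables, one that says the most about the source. We show that it can be decoded block by block. The argument uses the telescoping step of \cite{TW,HWS} and the pinning idea of \cite{Montanari,RT}. Deducing a product structure from extremality is in the spirit of \cite{GengNair}. The counterexample is a cutting-and-stacking construction \cite{Shields}. Its code multiplies a Reed--Muller word by a polynomial of low degree, a device familiar from algebraic decoding \cite{SSV}.

\textit{Notation:} Logarithms are binary, $[q]=\{1,\dots,q\}$, and $h_b$ is the binary entropy function. Bold letters denote two-sided processes, $X^n=(X_1,\dots,X_n)$, and $Y_{\le t}=(Y_s)_{s\le t}$. Entropy rates are written $h_X,h_Y,h_{XY}$, with $h_{X|Y}=h_{XY}-h_Y$ and $h_{Y|X}=h_{XY}-h_X$. Auxiliary variables are finite-valued unless stated otherwise, and $\sigma$-fields are compared modulo null sets. We write $o_\gamma(1)$ for a quantity that depends only on $\gamma$ and the alphabets and vanishes as $\gamma\to0$.

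\section{Lossy Source Coding with Side-Information and Memory}

\subsection{Setup and Known Results}
Let $(\bX,\bY)$ be stationary and ergodic on a finite alphabet $\mathcal X\times\mathcal Y$. Fix a finite set $\mathcal Z$, a distortion function $d\colon\mathcal X\times\mathcal Z\to[0,1]$, and a level
\[
D>D_{\min}:=\E\big[\min_z d(X_0,z)\big].
\]
The encoder maps $X^n$ to a message $\M$ of $\lfloor nR\rfloor$ bits. The decoder maps $(\M,Y^n)$ to $Z^n\in\mathcal Z^n$. Let $d^{(n)}(x^n,z^n)=\frac1n\sum_td(x_t,z_t)$.

\begin{definition}
For $\epsilon\in[0,1)$, let $R_\epsilon(D)$ be the infimum of the rates $R$ for which some sequence of codes satisfies
\[
\varlimsup_{n\to\infty}\Pr\big[d^{(n)}(X^n,Z^n)>D\big]\le\epsilon .
\]
Let $R^{\mathrm h}_\epsilon(D)$ be the same infimum when a helper observing $(X^n,Y^n)$ may first send $o(n)$ bits to the encoder. The \emph{strong converse holds} if $R_\epsilon(D)=R_0(D)$ for all $\epsilon\in[0,1)$.
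\end{definition}

Write $\dist(X^m|F)=\min_g\E[d^{(m)}(X^m,g(F))]$ for the least distortion attainable from an observation $F$. Define
\begin{equation}\label{eq:RD}
R(D):=\inf\frac1mI(U;X^m|Y^m),
\end{equation}
where the infimum is over all $m$ and all $U$ with $U\to X^m\to Y^m$ and $\dist(X^m|Y^mU)\le D$.

\begin{theorem}[\cite{WZ,Oohama}; see also \cite{TW,HWS}]\label{thm:iid}
If $(\bX,\bY)$ is i.i.d., then $m=1$ suffices in \eqref{eq:RD}, and $R_\epsilon(D)=R(D)$ for all $\epsilon\in[0,1)$.
\end{theorem}

\subsection{Main Results}
We first define the best bound that the two asymptotic Markov chains of \cite{HWS} can give.

\begin{definition}\label{def:AM}
A \emph{test pair} of length $n$ is a pair $(U,Z^n)$ jointly distributed with $(X^n,Y^n)$. A sequence of test pairs with lengths $n\to\infty$ is \emph{admissible} if
\[
I(U;Y^n|X^n)=o(n),\qquad I(X^n;Z^n|Y^nU)=o(n),
\]
and $\varlimsup\E[d^{(n)}(X^n,Z^n)]\le D$. Let $\RAM(D)$ be the smallest limit point of $\frac1nI(U;X^n|Y^n)$ over all admissible sequences.
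\end{definition}

\begin{definition}
The \emph{conditional tail} of the source is
\[
\T:=\bigcap_{L\ge0}\sigma(\bX,Y_{\le-L}).
\]
It is \emph{trivial} if $\T=\sigma(\bX)$. A \emph{tail process} $\boldsymbol\Theta$ consists of the time shifts $\Theta_t$ of one finite-valued $\T$-measurable variable $\Theta_0$. Define
\[
R^{\Theta}(D):=\inf\frac1mI(U;X^m\Theta^m|Y^m),
\]
over all $m$ and all $U$ with $U\to(X^m,\Theta^m)\to Y^m$ and $\dist(X^m|Y^mU)\le D$. Let $R^\T(D)$ be the infimum of $R^\Theta(D)$ over all tail processes.
\end{definition}

In ergodic theory $\T$ is known as the relative Pinsker factor \cite{Glasner}. A constant $\boldsymbol\Theta$ gives $R^\Theta=R$.

\begin{theorem}\label{thm:main}
For every stationary ergodic finite-alphabet source, every $D>D_{\min}$, and every $\epsilon\in[0,1)$,
\begin{align*}
\RAM(D)=R^\T(D)&=R^{\mathrm h}_\epsilon(D)\\
&\le R_\epsilon(D)\le R_0(D)=R(D).
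\end{align*}
If the conditional tail is trivial, all these quantities are equal, and the strong converse holds.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:main}.
\end{IEEEproof}

A stationary finite-valued process $\bS$ is \emph{Kolmogorov} if $\bigcap_L\sigma(S_{\le-L})$ is trivial. It is \emph{mixing of all orders} if, for all $g$ and $\ell$, the joint law of $g$ windows of length $\ell$ tends to the product of their laws as all gaps between them tend to infinity. The first property implies the second \cite{Glasner}.

\begin{corollary}\label{cor}
Let $\bX$ be stationary and ergodic with a finite alphabet, let $\bS$ be an independent Kolmogorov process, and let $Y_t=\psi(X_t,S_t)$ for a function $\psi$. Then the strong converse holds for every $d$ and every $D>D_{\min}$.
\end{corollary}
\begin{IEEEproof}
The pair is ergodic because $\bS$ is mixing. For bounded $f$ and $g$, the conditional expectation of $f(\bX)g(\bS)$ given $(\bX,S_{\le-L})$ equals $f(\bX)\E[g|S_{\le-L}]$, which tends to $f(\bX)\E[g]$. Hence $\T\subseteq\bigcap_L\sigma(\bX,S_{\le-L})=\sigma(\bX)$.
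\end{IEEEproof}

\begin{theorem}\label{thm:counter}
For every $\epsilon\in(0,1)$ there exist, on finite alphabets, an i.i.d.\ process $\bX$, an independent stationary process $\bS$ that is mixing of all orders, a function $\psi$, a distortion function $d$, and a level $D>D_{\min}$ such that, with $Y_t=\psi(X_t,S_t)$,
\[
R_\epsilon(D)<R_0(D).
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:counter}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Preliminaries}
We use two continuity properties. First, if the laws of $(A,B)$ and $(A',B')$ are at total variation distance $\nu$, and $A,A'$ take values in $\mathcal A$, then by \cite{AS}
\begin{equation}\label{eq:cont}
|H(A|B)-H(A'|B')|\le\nu\log|\mathcal A|+h_b(\min\{\nu,\tfrac12\}).
\end{equation}
Second, for $D_{\min}<D'<D''$ and every tail process,
\begin{equation}\label{eq:lip}
R^\Theta(D')\le R^\Theta(D'')+\frac{D''-D'}{D''-D_{\min}}\log|\mathcal X|.
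\end{equation}
To see this, replace $U$ by $X^m$ with probability $(D''-D')/(D''-D_{\min})$, and include the outcome of the coin in $U$.

For an arbitrary joint law of $(X^n,Y^n,U,Z^n)$, define
\begin{align*}
r&:=h_{X|Y}-\tfrac1nH(X^n|Y^nU),\\
v&:=h_{Y|X}-\tfrac1nH(Y^n|X^nU)+\tfrac1nI(X^n;Z^n|Y^nU),\\
a&:=\tfrac1nH(X^n|U),\qquad \delta:=\E[d^{(n)}(X^n,Z^n)].
\end{align*}
Put $\kappa_n=|\frac1nH(Y^n|X^n)-h_{Y|X}|$, so that $\kappa_n\to0$. Test pairs satisfy $v\ge-\kappa_n$ and $r=\frac1nI(U;X^n|Y^n)+o(1)$. A sequence of test pairs is admissible exactly when $v\to0$ and $\varlimsup\delta\le D$.

Let $\mathcal R$ be the set of limit points of $(r,a)$ along admissible sequences. It is nonempty (take $U=X^n$), bounded, and closed by a diagonal argument. The least first coordinate in $\mathcal R$ is $\RAM(D)$.

\begin{lemma}[Telescoping, as in \cite{TW,HWS}]\label{lem:tele}
Split the $n$ positions into blocks $1,\dots,J$, and let $X_{[j]}$ be the part of $X^n$ in block $j$. Put $U_j=(U,X_{[1]},\dots,X_{[j-1]},Y_{[j+1]},\dots,Y_{[J]})$. Under any joint law, the values of $r$ and $v$ for $(X_{[j]},Y_{[j]},U_j,Z_{[j]})$, averaged with weights proportional to the block lengths, are at most the values for $(X^n,Y^n,U,Z^n)$.
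\end{lemma}
\begin{IEEEproof}
The claim for $r$ is the chain rule bound $H(X^n|Y^nU)\le\sum_jH(X_{[j]}|Y_{[j]}U_j)$. For $v$, note that
\[
n(h_{Y|X}-v)=H(Y^n|U)-H(X^n|U)+H(X^n|Y^nUZ^n),
\]
and likewise for each block. The last term is at most $\sum_jH(X_{[j]}|Y_{[j]}U_jZ_{[j]})$. The first two equal $\sum_j[H(Y_{[j]}|U_j)-H(X_{[j]}|U_j)]$, because this sum telescopes.
\end{IEEEproof}

\begin{lemma}[Pinning]\label{lem:pin}
Let $t_1,\dots,t_k$ be i.i.d.\ uniform on $[m]$ and independent of $(X^m,Z^m,F)$. Let $\Sigma_i=(t_l,X_{t_l})_{l\le i}$. Then
\[
\dist(X^m|F\Sigma_k)\le\E[d^{(m)}(X^m,Z^m)]+\sqrt{I(X^m;Z^m|F)/k}.
\]
\end{lemma}
\begin{IEEEproof}
Let $I=I(X^m;Z^m|F)$. Since $I(\Sigma_k;Z^m|F)\le I$, the chain rule gives an $i\le k$ with $I(X_{t_i};Z^m|F\Sigma_{i-1}t_i)\le I/k$. Draw $\hat Z^m$ from the conditional law of $Z^m$ given $(F,\Sigma_{i-1})$. By Pinsker's inequality, the laws of $(X_{t_i},Z_{t_i})$ and $(X_{t_i},\hat Z_{t_i})$ are within $\sqrt{I/k}$ in total variation. Averaging over $t_i$ shows that $\hat Z^m$ has the stated distortion, and randomized estimates are no better than deterministic ones.
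\end{IEEEproof}

The next lemma is classical \cite{Glasner}. We include the short proof.

\begin{lemma}\label{lem:tail}
Every tail process satisfies $H(\Theta^n|X^n)=o(n)$.
\end{lemma}
\begin{IEEEproof}
Let $h=H(Y_1|\bX,Y_{\le0})$. The chain rule gives $H(Y^n|\bX)=nh+o(n)$. The $\sigma$-field $\T$ is shift-invariant, so $\Theta^n$ is a function of $(\bX,Y_{\le0})$, and $H(Y^n|\bX,\Theta^n)\ge nh$. Thus $I(\Theta^n;Y^n|\bX)=o(n)$. Also $H(\Theta^n|\bX,Y^n)=o(n)$, since $H(\Theta_0|\bX,Y_{-\ell}^\ell)\to0$. Hence $H(\Theta^n|\bX)=o(n)$. Finally, cutting into blocks of length $m$ gives
\[
\varlimsup_{n\to\infty}\tfrac1nH(\Theta^n|X^n)\le\tfrac1mH(\Theta^m|X_{-\ell}^{m+\ell}).
\]
Let $\ell\to\infty$ and then $m\to\infty$.
\end{IEEEproof}

\subsection{From Asymptotic to Exact Markov Chains}
The theorem rests on three lemmas, which are proved in the remaining subsections.

\begin{lemma}\label{lem:direct}
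$R_0(D)\le R(D)$ and $R_0^{\mathrm h}(D)\le R^\T(D)$.
\end{lemma}

\begin{lemma}\label{lem:change}
$\RAM(D)\le R^{\mathrm h}_\epsilon(D)$ for every $\epsilon\in[0,1)$.
\end{lemma}

\begin{lemma}[Blockwise decoding]\label{lem:local}
For every $\gamma\in(0,1)$ there is an $m\ge1/\gamma$ with the following property. For infinitely many $n=Jm$ there is a variable $V$, jointly distributed with $(X^n,Y^n)$, such that $I(V;Y^n|X^n)=o(n)$ and
\begin{align}
\frac1n\Big[\sum_{j=1}^JH(Y_{[j]}|V)-H(X^n|V)\Big]&\nonumber\\
\le\RAM(D)+h_Y&-h_X+o_\gamma(1),\label{eq:loc1}\\
\frac1J\sum_{j=1}^J\dist(X_{[j]}|Y_{[j]}V)&\le D+o_\gamma(1).\label{eq:loc2}
\end{align}
Here the blocks are consecutive intervals of length $m$.
\end{lemma}

Taking $U=\M$ in \eqref{eq:RD} and using \eqref{eq:lip} gives the weak converse $R(D)\le R_0(D)$. Clearly $R^{\mathrm h}_\epsilon\le R_\epsilon\le R_0$ and $R^{\mathrm h}_\epsilon\le R^{\mathrm h}_0$. By Lemmas~\ref{lem:direct} and~\ref{lem:change}, it thus remains to prove $R^\T(D)\le\RAM(D)$, and to do so with a constant $\boldsymbol\Theta$ when $\T$ is trivial.

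Fix $\gamma$, and take $m$ and $V$ from Lemma~\ref{lem:local}. Let $V$ be conditionally independent of $(\bX,\bY)$ given $(X^n,Y^n)$. Put $\eta=H(Y^m|\T)$. Choose a tail process and an integer $\ell$ with
\begin{equation}\label{eq:up}
H(Y^m|X_{-\ell}^{m+\ell},\Theta_{-\ell}^{m+\ell})\le\eta+\gamma .
\end{equation}
In general, $\Theta_0$ can be a fine quantization of the conditional law of $Y^m$ given $\T$. If $\T$ is trivial, a constant $\boldsymbol\Theta$ and a large $\ell$ suffice, by martingale convergence. By reverse martingale convergence there is an $L$ with
\[
H(Y^m|\bX,Y_{\le-(L-1)m})\ge\eta-\gamma .
\]

Let $C\subseteq[J]$ be a residue class modulo $L$, and let $Y_C=(Y_{[j]})_{j\in C}$. The chain rule gives $H(Y_C|X^n)\ge|C|(\eta-\gamma)$. Therefore
\begin{align*}
\sum_{j\in C}&H(Y_{[j]}|X^n\Theta^nV)\\
&\ge H(Y_C|X^n)-I(V;Y^n|X^n)-H(\Theta^n|X^n)\\
&\ge|C|(\eta-\gamma)-o(n),
\end{align*}
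by Lemma~\ref{lem:tail}. Sum over the $L$ classes, and apply \eqref{eq:up} to all blocks except a bounded number at the two ends. As $m$ and $L$ are fixed, we obtain for large $n$
\begin{equation}\label{eq:small}
\frac1J\sum_{j=1}^JI(V;Y_{[j]}|X^n\Theta^n)\le3\gamma .
\end{equation}
This bound is per block and not per symbol, so it controls total variation.

Draw $V'$ from the conditional law of $V$ given $(X^n,\Theta^n)$, so that $V'\to(X^n,\Theta^n)\to Y^n$ holds exactly. Then $H(X^n|V')=H(X^n|V)$. By \eqref{eq:small} and Pinsker's inequality, the laws of $(V,X_{[j]},Y_{[j]})$ and $(V',X_{[j]},Y_{[j]})$ are within $\sqrt{3\gamma}$ in total variation, on average over $j$. By \eqref{eq:cont} and $m\ge1/\gamma$, both \eqref{eq:loc1} and \eqref{eq:loc2} hold for $V'$ with a new $o_\gamma(1)$. Hence $\dist(X^n|Y^nV')\le D+o_\gamma(1)$, and for large $n$
\begin{align*}
I(V';X^n\Theta^n|Y^n)&=I(V';X^n\Theta^n)-I(V';Y^n)\\
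&\le H(X^n)-H(X^n|V')+H(\Theta^n|X^n)\\
&\quad-H(Y^n)+\textstyle\sum_jH(Y_{[j]}|V')\\
&\le n\big(\RAM(D)+o_\gamma(1)\big).
\end{align*}
Thus $R^\Theta(D+o_\gamma(1))\le\RAM(D)+o_\gamma(1)$. Inequality \eqref{eq:lip} is uniform in $\boldsymbol\Theta$, so letting $\gamma\to0$ proves the theorem.

\subsection{Proof of Lemma~\ref{lem:direct}}
We show that an encoder knowing $(X^n,\Theta^n)$ achieves every rate above $R^\Theta(D)$. A constant $\boldsymbol\Theta$ then gives the first claim. For the second, the helper draws $\Theta^n$ from its conditional law given $(X^n,Y^n)$. By Lemma~\ref{lem:tail} and Markov's inequality, it can describe $\Theta^n$ to the encoder with $o(n)$ bits and vanishing error probability.

Put $\xi=(X^m,\Theta^m)$. Take $U\to\xi\to Y^m$ with distortion strictly below $D$ and with $\frac1mI(U;\xi|Y^m)$ close to $R^\Theta(D)$; this is possible by \eqref{eq:lip}. Applying the same test channel independently to consecutive blocks does not increase this rate, so $m$ may be taken arbitrarily large.

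The strong functional representation lemma \cite{LiElGamal} states that $U$ can be written as $f(\xi,W)$, where $W$ is independent of $\xi$, not necessarily finite-valued, and
\[
H(U|W)\le I(U;\xi)+\log(I(U;\xi)+1)+4.
\]
Take $W$ independent of $(\xi,Y^m)$. Then $I(U;Y^m|W)\ge I(U;Y^m)$, and so
\[
H(U|WY^m)\le I(U;\xi|Y^m)+O(\log m).
\]

Split $[n]$ into $m$ segments of nearly equal length. Parse segment $s$ into blocks of length $m$ that start at times congruent to $s$ modulo $m$. This leaves out $O(m^2)$ symbols. The empirical law of $(\xi,Y^m)$ over all blocks converges in probability to its true law. Indeed, let $\mathsf T$ be the shift, and let $\bar\varphi$ be the conditional expectation of a bounded function $\varphi$ given the $\mathsf T^m$-invariant $\sigma$-field. The average of $\varphi$ over the blocks of segment $s$ approaches $\bar\varphi\circ\mathsf T^s$ in $L^1$. The mean of these $m$ limits is $\mathsf T$-invariant and hence constant.

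Give each block its own copy of $W$, known to both terminals. Given the source, the values $-\log P(U|W,Y^m)$ in different blocks are independent, and each has one of finitely many integrable laws. Their average therefore converges in probability to $H(U|WY^m)$. Likewise, the average distortion converges to a value below $D$. Random binning delivers all the $U$'s to the decoder at any rate above $\frac1mH(U|WY^m)$. Fixing the best value of all the randomness gives a deterministic code.

\subsection{Proof of Lemma~\ref{lem:change}}
Take codes of rate $R$, with a helper, whose success events $\mathcal D_n=\{d^{(n)}(X^n,Z^n)\le D\}$ have probability at least $\Delta>0$ for large $n$. Let $\tilde P=P(\cdot|\mathcal D_n)$, so that $\tilde P\le P/\Delta$.

By the Shannon--McMillan theorem, $-\frac1n\log P_{X^n}(X^n)\to h_X$ in $L^1(P)$, and hence in $L^1(\tilde P)$. The divergence of $\tilde P_{X^n}$ from $P_{X^n}$ is at most $\log(1/\Delta)$. Thus $\frac1nH(X^n)\to h_X$ under $\tilde P$, and likewise for $Y^n$ and $(X^n,Y^n)$. Moreover $H(\M)\le nR$, $H(\M|X^n)=o(n)$, and $Z^n$ is a function of $(\M,Y^n)$. With $U=\M$, we therefore have under $\tilde P$
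\begin{equation}\label{eq:tilde}
r\le R+o(1),\qquad v\le o(1),\qquad\delta\le D.
\end{equation}

Fix $m$. For each residue modulo $m$, cut $[n]$ at the times with that residue and apply Lemma~\ref{lem:tele}. The two end pieces have total weight at most $2m/n$. Average over the residues, and let $\tau$ be independent and uniform on $\{0,\dots,n-m\}$. We find that the block $(X,Y,Z)_{\tau+1}^{\tau+m}$, with the auxiliary variable $(\tau,\M,X^\tau,Y_{\tau+m+1}^n)$, satisfies \eqref{eq:tilde} up to further $o(1)$ terms.

By the ergodic theorem and $\tilde P\le P/\Delta$, the law of $(X,Y)_{\tau+1}^{\tau+m}$ tends to $P_{X^mY^m}$. Replace it by $P_{X^mY^m}$, keeping the conditional law of the other variables. By \eqref{eq:cont}, for large $n$ this gives a test pair of length $m$ with
\[
r\le R+1/m,\qquad v\le1/m,\qquad\delta\le D+1/m.
\]
As $m\to\infty$ these pairs form an admissible sequence. Hence $\RAM(D)\le R$.

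\subsection{Proof of Lemma~\ref{lem:local}}
Put
\[
r^*=\RAM(D),\qquad a^*=\min\{a:(r^*,a)\in\mathcal R\},
\]
and take an admissible sequence $(U,Z^n)$ with $(r,a)\to(r^*,a^*)$. For a given $m$ we drop fewer than $m$ symbols so that $n=Jm$. This changes $r,v,a,\delta$ by $O(1/J)$.

Let $\pi$ be an independent uniform permutation of $[J]$. For $i\in[J]$, define
\begin{align*}
W_i&=\big(U,\pi(1),X_{[\pi(1)]},\dots,\pi(i-1),X_{[\pi(i-1)]}\big),\\
U_i&=\big(W_i,\pi,Y_{[\pi(i+1)]},\dots,Y_{[\pi(J)]}\big).
\end{align*}
By stationarity, $(U_i,Z_{[\pi(i)]})$ is a test pair of length $m$ for the block $\pi(i)$. Let $r_i,v_i,a_i,\delta_i$ be its parameters, and put
\[
b_i=\tfrac1mH\big(X_{[\pi(i)]}\,\big|\,W_i,\pi(i)\big)\ge a_i .
\]
Since $\pi(i)$ is uniform, $\delta_i=\delta$ for every $i$. Let $\iota$ be uniform on $[J]$. Lemma~\ref{lem:tele} and the chain rule give
\begin{equation}\label{eq:avg}
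\E[r_\iota]\le r,\qquad\E[v_\iota]\le v,\qquad\E[b_\iota]=a .
\end{equation}

Let $m$ and $J$ tend to infinity in any manner, with $n$ running along the chosen sequence. We claim that, in probability,
\begin{equation}\label{eq:conc}
v_\iota\to0,\quad r_\iota\to r^*,\quad a_\iota\to a^*,\quad b_\iota\to a^* .
\end{equation}
The first limit follows from $v_i\ge-\kappa_m$ and \eqref{eq:avg}. By the definition of $\mathcal R$, the distance from $(r_\iota,a_\iota)$ to $\mathcal R$ then tends to $0$ in probability. Every point of $\mathcal R$ has first coordinate at least $r^*$, the $r_i$ are bounded, and $\varlimsup\E[r_\iota]\le r^*$. This gives the second limit. By compactness of $\mathcal R$ and minimality of $a^*$, it follows that $\max\{a^*-a_\iota,0\}\to0$ in probability. Together with $0\le a_\iota\le b_\iota$ and $\E[b_\iota]\to a^*$, this gives the last two limits.

We can thus fix $m\ge1/\gamma$ with $\kappa_m\le\gamma$ such that, for all large $n$ in the sequence, the four quantities in \eqref{eq:conc} are within $\gamma$ of their limits with probability greater than $1-\gamma$. In particular, this happens for some index $i\le\lceil\gamma J\rceil$. Fix that $i$. Write $X_\circ,Y_\circ,Z_\circ$ for the contents of block $\pi(i)$, and let $F=(W_i,\pi(i))$, which is a function of $U_i$. Then
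\begin{align}
H(X_\circ Y_\circ|F)&\le mb_i+H(Y^m|X^m)\nonumber\\
&\le m(a^*+h_{Y|X}+2\gamma).\label{eq:A}
\end{align}
The definitions of $a_i$ and $v_i$ give
\begin{align*}
H(X_\circ Y_\circ|U_i)&-I(X_\circ;Z_\circ|Y_\circ U_i)\\
&=m(a_i+h_{Y|X}-v_i)\\
&\ge m(a^*+h_{Y|X}-2\gamma).
\end{align*}
Subtracting this from \eqref{eq:A}, we get
\begin{align}
I(X_\circ;Z_\circ|Y_\circ F)&\le I(X_\circ Y_\circ;U_i|F)+I(X_\circ;Z_\circ|Y_\circ U_i)\nonumber\\
&\le4\gamma m.\label{eq:B}
\end{align}
Also $H(X_\circ|Y_\circ F)\ge H(X_\circ|Y_\circ U_i)\ge m(h_{X|Y}-r^*-\gamma)$. With \eqref{eq:A}, this yields
\begin{equation}\label{eq:C}
H(Y_\circ|F)\le m(a^*+r^*+h_Y-h_X+3\gamma).
\end{equation}

Draw $k=\lceil\sqrt\gamma\,m\rceil$ independent uniform positions in $[m]$. Let $V$ consist of $W_i$, these positions, and the source symbols at these positions in every block. Apart from $U$ and independent randomness, $V$ contains only source symbols, and at most $(\gamma+2\sqrt\gamma)n$ of them. Therefore $I(V;Y^n|X^n)=I(U;Y^n|X^n)=o(n)$, and for large $n$
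\begin{equation}\label{eq:D}
H(X^n|V)\ge n(a^*-o_\gamma(1)).
\end{equation}
Given $W_i$, the index $\pi(i)$ is uniform over the blocks not listed in $W_i$, and fewer than $\gamma J$ blocks are listed. Hence
\[
\textstyle\sum_jH(Y_{[j]}|V)\le JH(Y_\circ|F)+\gamma n\log|\mathcal Y|,
\]
and \eqref{eq:loc1} follows from \eqref{eq:C} and \eqref{eq:D}. In the same way, Lemma~\ref{lem:pin} with the observation $(Y_\circ,F)$, together with \eqref{eq:B}, bounds the left side of \eqref{eq:loc2} by $\delta+2\gamma^{1/4}+\gamma$. This proves the lemma.

\section{Proof of Theorem~\ref{thm:counter}}\label{sec:counter}
Fix $q\ge3$ with $2/q\le\epsilon$. The noise takes values in $[q]^2$, and we call the elements of $[q]$ \emph{labels}. A process on $[q]$ is \emph{symmetric} if its law is invariant under all permutations of the labels. Symmetry will force a high rate when $\epsilon=0$. At each large blocklength, however, one random label will follow a polynomial pattern in one of the two components, and this will allow a lower rate.

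\subsection{Construction of the Noise}
Set $m_1=2$, and for $k\ge1$ put
\[
r_k=q^{m_k},\qquad n_k=k\,m_k2^{r_k},\qquad m_{k+1}=k\,n_k .
\]
Then $k\le m_k\le\log r_k$ and $\sum_{l\ge k}1/m_l\le2/m_k$.

Let $\bS^{(-1)}$ and $\bS^{(0)}$ be i.i.d.\ uniform on $[q]$. We build a stationary symmetric process $\bS^{(k)}$ from $\bS^{(k-2)}$. Write $m=m_k$ and $b=m_{k+2}$. Choose a map $\Phi\colon[0,1]\to[q]^m$, piecewise constant on at most $q^m$ intervals, that carries the uniform law to the law of $m$ consecutive symbols of $\bS^{(k-2)}$.

A \emph{superblock} consists of $2^b$ blocks of length $m$. They are indexed by $j\in\{0,\dots,2^b-1\}$, and we identify $j$ with its vector of binary digits. Draw the following, all independently:
\begin{itemize}
\item uniform multilinear polynomials $p_1,p_2,\dots$ over $\mathbb F_2$, of degree at most $k$ in $b$ variables;
\item a uniform permutation $\rho$ of $[q]$;
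\item for each $j$, a uniform permutation $\rho_j$ of $[q]$ that fixes $q$.
\end{itemize}
Put $\omega_j=\sum_{l\ge1}2^{-l}p_l(j)$. Block $j$ is the word $\Phi(\omega_j)$ with $\rho\circ\rho_j$ applied to every letter. To obtain $\bS^{(k)}$, concatenate independent superblocks and shift by a uniform offset. This process is stationary, and it is symmetric because of $\rho$.

Given any $k$ distinct points of $\mathbb F_2^b$, some product of fewer than $k$ affine functions equals $1$ at the first point and $0$ at the others. So any $k$ of the $\omega_j$ are independent and uniform. Since $\bS^{(k-2)}$ is symmetric, we conclude:
\begin{quote}
$(\ast)$ Given the offset, any $k$ blocks of $\bS^{(k)}$ are independent, and each has the law of a window of $\bS^{(k-2)}$.
\end{quote}
A window of length $\ell$ crosses a block boundary with probability at most $\ell/m_k$. Its laws under $\bS^{(k)}$ and $\bS^{(k-2)}$ are thus within $\ell/m_k$ in total variation. Hence the even stages converge to a stationary symmetric process, and so do the odd stages. On windows of length $\ell$, each limit is within
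\begin{equation}\label{eq:approx}
2\ell/m_{k+2}
\end{equation}
of every stage $\bS^{(k)}$ of its own parity. Let $\bS=(\bS^{\mathrm e},\bS^{\mathrm o})$ consist of independent copies of the two limits.

\begin{lemma}
The process $\bS$ is mixing of all orders.
\end{lemma}
\begin{IEEEproof}
It suffices to treat one component. Let $k$ have its parity, and let $\mu$ be the law of a window of length $\ell$ of $\bS^{(k-2)}$. Consider $g\le k$ windows of length $\ell$ at mutual distances at least $m_k$. We claim that under each stage $k'\ge k$ of this parity, their joint law is within $g\ell\sum_{l=k}^{k'}1/m_l$ of $\mu^{\otimes g}$.

Except with probability $g\ell/m_{k'}$, each window lies inside one block of stage $k'$. By $(\ast)$, the blocks involved are independent windows of $\bS^{(k'-2)}$. If $k'=k$, each block contains only one of our windows, and the claim follows. If $k'>k$, apply the claim for $k'-2$ inside each block and add the errors.

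Now let $k'\to\infty$ and use \eqref{eq:approx}. Under the limit process, the joint law is within $4g\ell/m_k$ of the product of its marginals. As the gaps grow, we may let $k\to\infty$.
\end{IEEEproof}

\subsection{The Source, and a Converse for $\epsilon=0$}
The i.i.d.\ source symbol $X_t$ has two components, matching those of $S_t$. Each consists of a uniform \emph{bit} and a uniform \emph{key} in $\{0,1\}^L$, all independent. The side-information $Y_t$ contains $S_t$. In each component it also contains
\begin{itemize}
\item the bit, if the label is $1$;
\item nothing more, if the label is $2$;
\item the key, if the label is at least $3$.
\end{itemize}
In each component the decoder outputs a bit or a key, and the output is correct if it equals the true bit or the true key. The distortion $d$ is half the number of incorrect components, so $D_{\min}=0$. A block of length $n$ has $2n$ \emph{entries}, one for each time and component. Choose $L$ large and $D>0$ small, so that $\beta:=q(D+3/L)$ satisfies
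\begin{equation}\label{eq:beta}
\beta<\tfrac12,\qquad 2h_b(\beta)<\frac1{q-1}-\frac1q .
\end{equation}

Take codes of rate $R\le2$ with vanishing excess-distortion probability. For $s\in\{2,\dots,q\}$, exchange the labels $2$ and $s$ in $\bS$, form the corresponding side-information, and run the decoder on it with the same message $\M$. By symmetry, with probability tending to one each of these $q-1$ runs has at most $2Dn$ incorrect entries.

The keys at the entries with true label $s$ are independent of the side-information in run $s$. For a fixed value of the message, the probability that the run outputs at least $5n/L$ of these keys is at most $2^{2n}2^{-5n}$. There are at most $2^{2n}$ message values. So, with probability tending to one, run $s$ outputs the true bit at all but $(2D+5/L)n$ of the entries with true label $s$.

Let $G$ consist of $S^n$, all keys, and the bits with label $1$. All the runs can be performed from $(\M,G)$. Together they recover the $2n$ bits with at most $2n\beta$ errors, with probability tending to one. Given $G$, the bits have entropy $2n(1-1/q)$. Fano's inequality now gives
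\begin{equation}\label{eq:lower}
R_0(D)\ge2-\frac2q-2h_b(\beta).
\end{equation}

\subsection{A Code with Excess-Distortion Probability $2/q$}
Let $\RM(u,r)$ be the Reed--Muller code of all polynomials of degree at most $u$ on $\mathbb F_2^r$. Kudekar et al.\ \cite{RM} proved that these codes achieve the capacity of the erasure channel under block decoding. We use this in the following form. Suppose that $r\to\infty$ and the rates converge to a limit in $(0,p')$. Include each coordinate in a random set independently with probability $p'$. Then, with probability tending to one, no nonzero codeword vanishes on this set.

Put $p=1/(q-1)$ and fix $0<\gamma<\min\{D,p/2\}$. Given a large $n$, let $k$ satisfy $n_k\le n<n_{k+1}$. Write $m=m_k$, $r=r_k$, and $N=2^r$. Choose $u=u(r)$ so that the rate of $\RM(u,r)$ tends to $p-2\gamma$. Call the component with the parity of $k$ \emph{active}.

In the other component, the encoder sends a random linear hash of the bits at rate $1-1/q+\gamma$. The decoder knows a fraction $1/q+o(1)$ of these bits, so it recovers all of them with probability tending to one.

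In the active component, the encoder cuts $[n]$ into frames of length $mN$, ignoring fewer than $mN\le n/k$ symbols. It splits each frame into $m$ \emph{columns} of the form $\{t+jm:0\le j<N\}$, and sends the syndrome of the bits in each column with respect to $\RM(u,r)$. For each column, the decoder picks any word that has this syndrome and agrees with the bits it knows. It outputs the decoded bit at labels $1$ and $2$, and the key at all other labels. The total rate is
\begin{equation}\label{eq:rate}
2-\frac1q-\frac1{q-1}+3\gamma+o(1).
\end{equation}

We now bound the distortion. Since $n/m_{k+2}\le1/(k+1)$, by \eqref{eq:approx} we may assume, at a cost $o(1)$ in probability, that the active noise is $\bS^{(k)}$ and that $[n]$ lies in one superblock. Condition on the offset and on $\rho$, and assume $\rho(q)\notin\{1,2\}$. This last event has probability $1-2/q$.

A column consists of one fixed position $i$ in the blocks $c+j$, $0\le j<N$, for some $c$. Let $\chi(j)=1$ if the $i$th letter of $\Phi(\omega_{c+j})$ differs from $q$, and $\chi(j)=0$ otherwise. Where $\chi=0$ the label is $\rho(q)$, so the decoder knows the key. Where $\chi=1$ the labels are, given all the $\omega$'s, independent and uniform on $[q]\setminus\{\rho(q)\}$. The known bits are therefore those in $\mathcal K\cap\{\chi=1\}$, where $\mathcal K$ is a random set that is independent of the $\omega$'s and contains each $j$ independently with probability $p$.

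\begin{lemma}\label{lem:poly}
Let $w=\lceil2\log r\rceil$. There are a polynomial $\hat\chi$ of degree at most $kw^2$ on $\mathbb F_2^r$ and a set $\mathcal E$, both determined by $c$, $i$, and the $\omega$'s, such that $\hat\chi=\chi$ outside $\mathcal E$ and $\E|\mathcal E|\le3N/r$.
\end{lemma}
\begin{IEEEproof}
The first $w$ binary digits of $\omega_{c+j}$ determine $\Phi(\omega_{c+j})$, except with probability at most $2q^m2^{-w}$. Outside this event, $\chi(j)$ is a fixed Boolean function of $p_1(c+j),\dots,p_w(c+j)$. It is thus given by a polynomial of degree at most $kw$ in the digits of $c+j$.

When $j$ is added to $c$, the carry into any position up to $r$ is determined by the preceding $w$ digits of $j$, unless all of these differ from the corresponding digits of $c$. That happens for a fraction $2^{-w}$ of all $j$. The digits of $c+j$ in positions $r$ and higher are functions of the carry into position $r$. So, outside a fraction $r2^{-w}$ of all $j$, every digit of $c+j$ is given by a polynomial of degree at most $w$ in the digits of $j$.

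Compose these polynomials. As $q^m=r$, the exceptional set has expected size at most $3r2^{-w}N\le3N/r$.
\end{IEEEproof}

The decoder's error in the column is a word $f\in\RM(u,r)$ that vanishes on $\mathcal K\cap\{\chi=1\}$. The product $f\hat\chi$ therefore vanishes on $\mathcal K\setminus\mathcal E$ and lies in $\mathcal C:=\RM(u+kw^2,r)$. Since $kw^2=O(\log^3r)=o(\sqrt r)$, the central limit theorem shows that the rate of $\mathcal C$ also tends to $p-2\gamma$.

Write $\mathcal K=\mathcal K_1\cup\mathcal K_2$, where the two sets are independent and have inclusion probabilities $p-\gamma$ and $\gamma/(1-p+\gamma)\ge\gamma$. With probability tending to one, no nonzero word of $\mathcal C$ vanishes on $\mathcal K_1$. In that case at most $2^{|\mathcal E|}$ words of $\mathcal C$ vanish on $\mathcal K_1\setminus\mathcal E$. Any one of them with at least $\gamma N$ ones outside $\mathcal E$ vanishes on $\mathcal K_2\setminus\mathcal E$ with probability at most $(1-\gamma)^{\gamma N}$. By Lemma~\ref{lem:poly}, $|\mathcal E|/N\to0$ in probability. A union bound shows that, with probability tending to one, $f\hat\chi$ has fewer than $\gamma N$ ones outside $\mathcal E$.

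All entries with label $2$ lie in $\{\chi=1\}$, so the column then has at most $(\gamma+o(1))N$ incorrect entries. These estimates are uniform over the columns. By Markov's inequality, with probability tending to one only a vanishing fraction of the columns violate them, and the total distortion is at most $\gamma/2+o(1)<D$.

The excess-distortion probability is thus at most $2/q+o(1)$ as $n\to\infty$ through all integers, and we may fix the hash at its best value. Letting $\gamma\to0$ in \eqref{eq:rate}, and using \eqref{eq:beta} and \eqref{eq:lower}, we conclude that
\[
R_\epsilon(D)\le2-\frac1q-\frac1{q-1}<2-\frac2q-2h_b(\beta)\le R_0(D).
\]

\section{Conclusions and Outlook}
For stationary ergodic finite-alphabet sources and $D>D_{\min}$, asymptotic Markov chains give exactly the rate $R^\T(D)$. They prove the Wyner--Ziv strong converse whenever the conditional tail is trivial, and hence for every independent Kolmogorov noise. For noise that is only mixing of all orders the statement itself can be false, even with an i.i.d.\ source and an arbitrarily small $\epsilon$.

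We do not claim that a trivial tail is necessary for each individual source. When the tail is nontrivial, our results place $R_\epsilon(D)$ between $R^\T(D)$ and $R(D)$ but do not determine it. We have also not treated the $K$-hop testing problem of \cite{HWS} or the interactive problem of \cite{HWS2}.

\end{document}
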